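\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Sharp noise thresholds with distributed radicals]{Sharp Noise Thresholds for Macroscopic Bounded Confidence Models with Distributed Radical Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns the mean-field noisy bounded confidence model with radicals of Kolarijani, Proskurnikov and Mohajerin Esfahani, posed on $[0,1]$ with the even $2$-periodic boundary condition. For a confidence range $R\le1$ and a radical mass $M$, let $\sigma_*$ be the least noise level above which, for every radical density, a single stationary state attracts all solutions exponentially fast. Their stability theorem bounds $\sigma_*^2$ by a quantity of order $(1+M)R$. We (i) prove that $\sigma_*^2\le R^2\min\{1,2(1+M)/\log(1+1/R)\}$, with an explicit convergence rate and input-output gain, (ii) determine $\sigma_*$ up to a factor $1+o(1)$ as $R\to0$, uniformly in $M\ge0$, and (iii) expand $2(1+M)R^2/\sigma_*^2$ through its constant term when $R\to0$ and $1+M=o(\log(1/R))$. The dependence on $M$ has four regimes, one of which is a plateau. The lower bounds come from smooth radical densities that admit several stationary states.
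\end{abstract}

\maketitle

\section{Introduction}

A population whose members listen only to opinions close to their own tends to split into clusters. Bounded confidence models~\cite{HK} describe this effect through a confidence range $R$. Random fluctuations of strength $\sigma$ work against the clusters, whereas radicals, who never change their views, seed them. In a large population these three effects are combined in a nonlinear Fokker-Planck (FP) equation for the opinion density. A basic question is how much noise is needed for the population to forget its initial opinions, whatever the radicals believe.

Without radicals, Chazelle, Jiu, Li and Wang~\cite{CJLW} proved that the uniform density is globally stable when $\sigma^2$ exceeds a quantity of order $R$. Carrillo, Gvalani, Pavliotis and Schlichting~\cite{CGPS} obtained criteria of this type for general potentials. Kolarijani, Proskurnikov and Mohajerin Esfahani~\cite{KPM} added a distributed population of radicals with relative mass $M$. They proved exponential convergence and input-output stability when $\sigma^2$ exceeds a quantity of order $(1+M)R$. Their theorem is the one improved here. The model with radicals was later explored numerically in~\cite{GGSP}.

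More is known about equilibria when there are no radicals. The uniform density loses linear stability only when $\sigma^2$ is of order $R^3$~\cite{GPY,WLEC}, while a convexity argument of Chayes and Panferov~\cite[Proposition 2.5]{CP} excludes other equilibria when $\sigma^2$ exceeds a multiple of $R^2$. For short ranges the minimizer of the free energy changes discontinuously~\cite{CGPS,GGHPS}, and its nonuniform minimizers are single clusters~\cite{GGHPS}. For a related bounded confidence kernel, Mun and Rosenzweig~\cite{MR} determined exactly which ranges give a continuous transition. Results on minimizers do not locate the loss of global stability, since any second stationary state destroys it, minimizing or not. To our knowledge, the asymptotic position of that threshold for small $R$ has not been established, even for $M=0$.

\textbf{Main Contributions.} We study the least noise level $\sigma_*(R,M)$ above which the model of~\cite{KPM} is globally exponentially stable for every radical density. Let $L=\log(1/R)$.
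\begin{itemize}
\item[(i)] For all $R\le1$ and $M\ge0$, we give an explicit stability condition that is strictly weaker than the one in~\cite{KPM}, together with a rate and a gain (Theorem~\ref{thm:explicit} and Corollary~\ref{cor:io}). For fixed $M$ and small $R$, it lowers the required $\sigma^2$ by a factor of order $L/R$.
\item[(ii)] We show that $\sigma_*^2\sim R^2\Theta((1+M)/L)$ as $R\to0$, uniformly in $M$, for an explicit piecewise linear function $\Theta$. For each $R\le1/2$, we also show that $\sup_M\sigma_*(R,M)=R$ (Theorem~\ref{thm:diagram}).
\item[(iii)] When $R\to0$ and $1+M=o(L)$, we find $\sigma_*$ with relative error $o(1/L)$. We do the same for the threshold of each fixed radical mass and density (Theorem~\ref{thm:fine}).
\end{itemize}
The main tool is a scalar inequality that bounds the mass of a stationary state lying above its own minimum. It confines all stationary states to a set on which the free energy is convex, at noise levels where convexity fails globally.

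Section~\ref{sec:main} presents the model and the results. Section~\ref{sec:stab} develops a stability criterion and proves the explicit bound. Section~\ref{sec:fine} treats radical masses that are small compared with $L$, and Section~\ref{sec:all} treats arbitrary masses. Section~\ref{sec:final} discusses the scope of the results.

\textbf{Notations.} Functions on $X=[0,1]$ are identified with their even $2$-periodic extensions, and $H^j_{ep}$ consists of those whose extension is locally in $H^j$. The norms $\|\cdot\|_p$, the pairing $\ip{\cdot}{\cdot}$ and integrals without limits are taken over $X$. The convolution $\star$ is over $\mathbb R$. The set of probability densities on $X$ is $\cP$, and $\rho(S)=\int_S\rho$. Finally, $z_+=\max\{z,0\}$.

\section{Model Description and Main Results}\label{sec:main}

\subsection{The Macroscopic Model}

Let $0<R\le1$, $M\ge0$, $\sigma>0$ and $w(x)=x\mathbf 1_{|x|\le R}$. The density of normal opinions is the even $2$-periodic solution of
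\begin{equation}\label{pde}
\rho_t=(\rho\,G_\rho)_x+\frac{\sigma^2}{2}\rho_{xx},\qquad G_\rho=w\star(\rho+M\rho_r),\qquad \rho(0)=\rho_0 .
\end{equation}
As in~\cite{KPM}, we always assume that $\rho_0\in H^3_{ep}\cap\cP$ and that the radical density satisfies $\rho_r\in H^2_{ep}\cap\cP$. By~\cite[Theorem 2.1 and its proof]{KPM}, equation~\eqref{pde} has a unique global solution. It is continuous in $L^2$ for $t\ge0$, and for $t>0$ it is classical, strictly positive and in $\cP$. A \emph{stationary state} is a time-independent classical solution in $\cP$.

We call the system \emph{stable} if it has exactly one stationary state $\rho^s$ and there is a rate $\lambda>0$ such that every solution satisfies
\begin{equation}\label{decay}
\|\rho(t)-\rho^s\|_2\le\beta e^{-\lambda t},\qquad t\ge0 .
\end{equation}
The constant $\beta$ may depend on $\rho_0$, $\rho_r$ and the parameters. Define
\[
\sigma_*(R,M;\rho_r)=\inf\{s>0:\text{the system is stable for all }\sigma>s\},\qquad
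\sigma_*(R,M)=\sup_{\rho_r}\sigma_*(R,M;\rho_r).
\]
The proof of~\cite[Theorem 2.3]{KPM} applies to any stationary state, and so also gives uniqueness. It shows that $\sigma_*(R,M)\le\sigma_s$, where
\begin{equation}\label{old}
\sigma_s^2=\frac{4R(3+M)}{\pi}+\frac{4R^2}{\pi\sqrt3}\exp\Big(\frac{8R(1+M)}{\sigma_s^2}\Big).
\end{equation}
Throughout the paper we use the abbreviations
\[
b=\frac{2R^2}{\sigma^2},\qquad B=(1+M)b,\qquad \kappa=\frac{2R}{3},\qquad \theta=\kappa(e^B-1),\qquad L=\log\frac1R .
\]

\subsection{Main Results}

The first result is non-asymptotic.

\begin{Thm}[Stability]\label{thm:explicit}
Let $0<R\le1$ and $M\ge0$. Assume one of the following:
\begin{itemize}
\item[(a)] $\sigma>R$, in which case put $\delta=1-R^2/\sigma^2$;
\item[(b)] $\sigma^2\ge 2(1+M)R^2/\log(1+1/R)$, in which case put $\delta=2/7$.
\end{itemize}
Then the system is stable for every $\rho_r$, with any rate $\lambda<2\delta\sigma^2/(1+\theta)$. Moreover,
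\begin{equation}\label{gain}
\|\rho^s-1\|_2\le\gamma\,\|\rho_r-1\|_2,\qquad \gamma=\frac{M\theta}{(1+M)\delta}.
\end{equation}
\end{Thm}

Condition (b) says that $\theta\le2/3$. The triangle inequality therefore gives the following.

\begin{Cor}[Input-output stability]\label{cor:io}
Under either assumption of Theorem~\ref{thm:explicit},
\[
\|\rho(t)-1\|_2\le\beta e^{-\lambda t}+\gamma\,\|\rho_r-1\|_2,\qquad t\ge0 .
\]
In case \textup{(b)}, one may take $\lambda=\sigma^2/3$, and $\gamma<7/3$.
\end{Cor}

The next result shows that condition (b) is asymptotically optimal for small radical masses and that condition (a) is optimal for large ones. Between them lie two further regimes. Put
\[
\Theta(\tau)=\max\big\{\min\{2\tau,\tfrac12\},\ \min\{\tau,1\}\big\}=
\begin{cases}
2\tau,&0<\tau\le1/4,\\
1/2,&1/4\le\tau\le1/2,\\
\tau,&1/2\le\tau\le1,\\
1,&\tau\ge1 .
\end{cases}
\]

\begin{Thm}[Sharp threshold]\label{thm:diagram}
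\leavevmode
\begin{itemize}
\item[(i)] For every $\epsilon\in(0,1)$ there is $R_0>0$ such that the following holds for all $R<R_0$ and $M\ge0$, with $\tau=(1+M)/L$. If $\sigma^2\ge(1+\epsilon)R^2\Theta(\tau)$, the system is stable for every $\rho_r$. If $\sigma^2\le(1-\epsilon)R^2\Theta(\tau)$, it has at least two stationary states for some smooth $\rho_r$. In particular,
\[
\sigma_*(R,M)^2=(1+o(1))\,R^2\,\Theta\Big(\frac{1+M}{L}\Big)\qquad\text{as $R\to0$, uniformly in $M\ge0$.}
\]
\item[(ii)] For each $R\le1/2$, we have $\sup_M\sigma_*(R,M)=\lim_{M\to\infty}\sigma_*(R,M)=R$.
\end{itemize}
\end{Thm}

The two terms in $\Theta$ correspond to two mechanisms. In the first, a cluster at one extreme opinion competes with the uniform background. In the second, radicals at both extremes compete for the normal population. The second mechanism survives stronger noise, but it needs more radicals.

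For fixed or slowly growing $M$, the threshold can be located more precisely.

\begin{Thm}[Expansion of the threshold]\label{thm:fine}
\leavevmode
\begin{itemize}
\item[(i)] If $R\to0$ and $1+M=o(L)$, then
\begin{equation}\label{fine}
\frac{2(1+M)R^2}{\sigma_*(R,M)^2}=L+\frac32\log L+\log\frac{2}{\sqrt\pi\,(1+M)}+1+\frac1{2(1+M)}+o(1).
\end{equation}
\item[(ii)] If $M$ and $\rho_r$ are fixed and $R\to0$, then
\[
\frac{2R^2}{\sigma_*(R,M;\rho_r)^2}=L+\frac32\log L+\log\frac{2}{\sqrt\pi}+\frac32+o(1).
\]
\end{itemize}
\end{Thm}

At this precision, a fixed radical density does not move the threshold at all. The factor $1+M$ in~\eqref{fine} is produced by radicals that concentrate at an extreme opinion on a scale smaller than $R$.

\begin{Rem}[Connection to existing works]
By~\eqref{old}, $\sigma_s^2>12R/\pi>R^2$. Hence Theorem~\ref{thm:explicit} enlarges the stability region of~\cite{KPM} for all $R\le1$ and $M\ge0$. For the values $R=M=0.1$ used in the simulations there, $\sigma_s\approx0.67$, whereas (b) holds for $\sigma\ge0.096$.

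The estimate in~\cite[Theorem 2.2]{KPM} requires $\sigma^2>\sigma_b^2=\frac{4R}{\pi}(M+2+R/\sqrt3)$ and has gain $4MR^2/(\pi\sqrt3(\sigma^2-\sigma_b^2))$. In that range $\sigma^2>\sigma_b^2>(2+M)R^2$, so (a) applies. Since $(e^B-1)/B\le(1-B/2)^{-1}$ for $B<2$, we get
\[
\gamma\le\frac{4MR^3}{3(\sigma^2-(2+M)R^2)},
\]
which is at most $\pi R/\sqrt3$ times the earlier gain. Uniqueness under (a) is essentially the argument of~\cite[Proposition 2.5]{CP}. Condition (b) and Theorems~\ref{thm:diagram} and~\ref{thm:fine} do not follow from it.
\end{Rem}

\section{Stationary States and Their Stability}\label{sec:stab}

In this section we reduce stability to a property of the stationary states and prove Theorem~\ref{thm:explicit}.

\subsection{Estimates for Stationary States}

Let $k$ be the $2$-periodic function equal to $(1-x^2/R^2)_+$ on $[-1,1]$. Put
\[
K(x,y)=\tfrac12\big(k(x-y)+k(x+y)\big),\qquad K\mu(x)=\int K(x,y)\mu(y)\dd y .
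\]
The kernel is symmetric, takes values in $[0,1]$, and is $2/R$-Lipschitz in each variable. It satisfies $K(x,0)=k(x)$ and $K(1-x,1-y)=K(x,y)$. Also $K1=\kappa$, so that $\|K\mu\|_2\le\kappa\|\mu\|_2$. For $x,y\in X$,
\begin{gather}
K(x,y)=1-(x^2+y^2)/R^2\qquad\text{if }x+y\le R,\label{K1}\\
K(x,y)\le\max\{\tfrac12,\,k(x),\,k(1-x)\}.\label{K2}
\end{gather}
Indeed, $K\le1/2$ if $k(x+y)=0$, and otherwise~\eqref{K1} or its reflection applies. The function $k(x)+x^2/R^2$ is the maximum of $x^2/R^2$ and a family of affine functions. Hence
\begin{equation}\label{K3}
x\mapsto K(x,y)+x^2/R^2\quad\text{is even and convex on }\mathbb R .
\end{equation}

For $\rho\in\cP$, define
\[
\phi_\rho=bK(\rho+M\rho_r),\qquad \cT\rho=e^{\phi_\rho}\Big/\int e^{\phi_\rho}.
\]
Then $G_\rho=-\frac{\sigma^2}{2}(\phi_\rho)_x$, $0\le\phi_\rho\le B$, and $e^{-B}\le\cT\rho\le e^B$. A fixed point of $\cT$ is continuous and hence $C^2$. The flux $\rho_x-\rho(\phi_\rho)_x$ of a stationary state is constant and odd, and hence zero. Thus the stationary states are exactly the fixed points of $\cT$, as in~\cite[Lemma 4.1]{KPM}.

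The map $\cT$ is continuous from $\cP\subset L^1$ to $C(X)$, and its range is relatively compact by the Arzel\`a-Ascoli theorem. By Schauder's theorem, every nonempty closed convex subset of $\cP$ that $\cT$ maps into itself contains a stationary state. In particular, a stationary state exists.

\begin{Lem}[Lower bound for $\cT$]\label{lem:scalar}
Let $I(a)=\int_0^1(e^{a(1-s^2)}-1)\dd s$. If $\rho\in\cP$, $\rho\ge1-m$ with $m\in[0,1]$, and $u=b(1-m)$, then
\begin{equation}\label{Tlow}
\cT\rho\ge\frac1{1+R\,I(B-u)} .
\end{equation}
Moreover,
\begin{equation}\label{Ibounds}
R\,I(B-u)\le\theta e^{-u}\quad\text{and}\quad R\,I(B-u)\le\Lambda e^{-2u/3},\qquad\text{where }\Lambda=\frac{\sqrt\pi\,Re^B}{2\sqrt B}.
\end{equation}
\end{Lem}

\begin{proof}
Write $\rho+M\rho_r=(1-m)+(m+M)\mu$ with $\mu\in\cP$. Then $\phi_\rho=u\kappa+aK\mu$ with $a=B-u$. The constant $u\kappa$ cancels in $\cT\rho$, so $\cT\rho\ge1/\int e^{aK\mu}$. By Jensen's inequality and periodicity,
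\[
\int e^{aK\mu}\le\iint\tfrac12\big(e^{ak(x-y)}+e^{ak(x+y)}\big)\mu(y)\dd y\dd x=\int e^{ak}=1+R\,I(a).
\]
This proves~\eqref{Tlow}. Convexity of the exponential gives $I(a)\le\frac23(e^a-1)$, which implies the first bound in~\eqref{Ibounds}. Chebyshev's integral inequality gives $I'(a)\ge\frac23\int_0^1e^{a(1-s^2)}\dd s\ge\frac23I(a)$. Hence $I(B-u)\le e^{-2u/3}I(B)$, and $R\,I(B)\le Re^B\int_0^\infty e^{-Bs^2}\dd s=\Lambda$.
\end{proof}

\subsection{A Criterion for Stability}

We use the free energy and its dissipation,
\[
\cF(\rho)=\int\rho\log\rho-\frac b2\ip{\rho}{K\rho}-bM\ip{\rho}{K\rho_r},\qquad
\cD(\rho)=\int\rho\,\xi_x^2,\qquad \xi=\log\frac{\rho}{\cT\rho}.
\]
Equation~\eqref{pde} reads $\rho_t=\frac{\sigma^2}2(\rho\xi_x)_x$. Therefore
\begin{equation}\label{diss}
\frac{\mathrm d}{\mathrm dt}\cF(\rho(t))=-\frac{\sigma^2}2\cD(\rho(t)),\qquad t>0 .
\end{equation}
Comparing $\cF$ with $\cD$ is the standard entropy method; see~\cite{CGPS} and, for inequalities that hold only near an equilibrium,~\cite{MoR}. We prove the version that we need.

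\begin{Lem}[Consequences of uniqueness]\label{lem:unique}
Suppose that $\rho^s$ is the only stationary state.
\begin{itemize}
\item[(i)] If $\rho_n\in\cP$ are positive and $C^1$, and $\cD(\rho_n)\to0$, then $\rho_n\to\rho^s$ uniformly.
\item[(ii)] Along every solution, $\cF(\rho(t))$ decreases to $\cF(\rho^s)$.
\item[(iii)] If $\rho^s(S)=1/2$ and $\eta=\rho^s(\mathbf 1_S-\mathbf 1_{X\setminus S})$, then $b\ip{\eta}{K\eta}\le1$.
\end{itemize}
\end{Lem}

\begin{proof}
The function $h=(\rho_n/\cT\rho_n)^{1/2}$ takes the value $1$, because both densities have mass $1$. Hence
\[
\cD(\rho_n)=4\int h_x^2\,\cT\rho_n\ge4e^{-B}\|h-1\|_\infty^2,
\]
and $\rho_n-\cT\rho_n\to0$ uniformly. The sequence $\cT\rho_n$ is relatively compact in $C(X)$, and each of its limit points is a fixed point of $\cT$. This proves (i).

Since $\cF\ge-B$, identity~\eqref{diss} gives $\cD(\rho(t_n))\to0$ for some $t_n\to\infty$. So (ii) follows from (i). The functional $\cF$ is continuous on $\cP\cap L^2$, and smooth densities are dense there. Thus (ii) shows that $\rho^s$ minimizes $\cF$ on $\cP\cap L^2$. The second variation at $\rho^s$ in the direction $\eta$ equals $1-b\ip{\eta}{K\eta}$, which proves (iii).
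\end{proof}

Let $\cP_+$ be the set of continuous, strictly positive densities. We say that $\rho\in\cP_+$ has \emph{margin} $\delta\in(0,1)$ if
\[
b\ip{\eta}{K\eta}\le(1-\delta)\int\frac{\eta^2}{\rho}\qquad\text{for all $\eta\in L^2$ with }\int\eta=0 .
\]

\begin{Prop}[Stability criterion]\label{prop:criterion}
Suppose that a convex set $\cC\subset\cP_+$ contains all stationary states, and that each of its elements has margin $\delta$. Then the system is stable, with any rate $\lambda<2\delta\sigma^2\min\rho^s$. If also $1\in\cC$, then~\eqref{gain} holds.
\end{Prop}

\begin{proof}
\textit{Uniqueness.} Let $\rho_1,\rho_2\in\cC$ and $\eta=\rho_1-\rho_2$. Integrating the margin inequality along the segment between them gives
\begin{equation}\label{mono}
b\ip{\eta}{K\eta}\le(1-\delta)\ip{\eta}{\log\rho_1-\log\rho_2}.
\end{equation}
If both are stationary, the left side equals $\ip{\eta}{\log\rho_1-\log\rho_2}$. This forces $\eta=0$.

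\textit{Estimate.} Take $\rho_1=\rho^s$ and $\rho_2=1$. Up to an additive constant, $\log\rho^s=bK\eta+bMK(\rho_r-1)$. So~\eqref{mono} gives
\[
\delta\ip{\eta}{\log\rho^s}\le bM\kappa\|\eta\|_2\|\rho_r-1\|_2 .
\]
The function $(\log z)/(z-1)$ is decreasing and $\rho^s\le e^B$. Hence $\ip{\eta}{\log\rho^s}\ge\|\eta\|_2^2\,B/(e^B-1)$, and~\eqref{gain} follows.

\textit{Local inequality.} Write $\lambda=2\delta'\sigma^2p$ with $0<\delta'<\delta$ and $0<p<\min\rho^s$. By Lemma~\ref{lem:unique}(i), there is $d>0$ with the following property. If $\cD(\rho)\le d$ and $\eta=\rho-\rho^s$, then pointwise
\[
p\le\rho\le2e^B,\qquad \frac1{\rho^s+z\eta}-\frac{1-\delta}{\rho^s}\ge\frac{\delta'}{\rho}\quad(0\le z\le1).
\]
For such $\rho$, put $N=\int\eta^2/\rho$ and $E=\cF(\rho)-\cF(\rho^s)$. Since $\rho^s$ has margin $\delta$, the function $z\mapsto\cF(\rho^s+z\eta)$ has second derivative at least $\delta'N$. Its first derivative is $0$ at $z=0$ and $\ip{\xi}{\eta}$ at $z=1$. Moreover,
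\[
\ip{\xi}{\eta}\le\tfrac12(\max\xi-\min\xi)\|\eta\|_1\le\tfrac12\sqrt{\cD(\rho)N/p}.
\]
Taylor's formula at the two endpoints now yields
\begin{equation}\label{PL}
\frac{\delta'N}2\le E\le\ip{\xi}{\eta}-\frac{\delta'N}2\le\frac{\cD(\rho)}{8p\delta'}=\frac{\sigma^2\cD(\rho)}{4\lambda}.
\end{equation}

\textit{Convergence.} Along a solution, $E(t)\downarrow0$ by Lemma~\ref{lem:unique}(ii). Once $4\lambda E(t)\le\sigma^2d$, we have $\dot E\le-2\lambda E$. This follows from~\eqref{diss} and~\eqref{PL} when $\cD\le d$, and from~\eqref{diss} alone when $\cD>d$. Hence $E(t)\le Ce^{-2\lambda t}$ for large $t$.

By~\eqref{diss}, for large $t$ there is $t'\in[t-1,t]$ with $\cD(\rho(t'))\le d$. Then~\eqref{PL} gives $\|\eta(t')\|_2^2\le C'e^{-2\lambda t}$. Finally,
\[
\eta_t=\tfrac{\sigma^2}2\eta_{xx}+\big(\eta G_\rho+\rho^s(w\star\eta)\big)_x,\qquad |G_\rho|\le2R(1+M),\qquad |w\star\eta|\le2R\|\eta\|_2 .
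\]
Multiplying by $\eta$ and using Young's inequality gives $\frac{\mathrm d}{\mathrm dt}\|\eta\|_2^2\le C''\|\eta\|_2^2$. Gr\"onwall's inequality on $[t',t]$ proves~\eqref{decay} for large $t$, and continuity in $L^2$ covers the remaining times.
\end{proof}

\begin{Lem}[Estimates for the margin]\label{lem:margin}
Let $\rho\in\cP_+$, and let $\eta\in L^2$ satisfy $\int\eta=0$ and $\int\eta^2/\rho=1$. Then:
\begin{itemize}
\item[(i)] $\ip{\eta}{K\eta}\le1/2$;
\item[(ii)] $\ip{\eta}{K\eta}\le1-\min\rho+\kappa$;
\item[(iii)] if $R\le1/4$ and $\rho\le P$ outside $A=[0,R/\sqrt2]$, then $\ip{\eta}{K\eta}\le\frac14+2\sqrt{\kappa P}+\kappa P$.
\end{itemize}
\end{Lem}

\begin{proof}
The Cauchy-Schwarz inequality gives $\|\eta\|_1\le1$. Subtracting $1/2$ from the kernel does not change $\ip{\eta}{K\eta}$, which proves (i).

For (ii), write $\eta=\rho g$ and use $2g(x)g(y)\le g(x)^2+g(y)^2$. This gives $\ip{\eta}{K\eta}\le\max K\rho$. With $m=1-\min\rho$, we have $K\rho=(1-m)\kappa+K(\rho-\min\rho)\le\kappa+m$.

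For (iii), write $\eta=\eta_1+\eta_2$ with $\eta_1=\eta\mathbf 1_A$. Then $\|\eta_2\|_2^2\le P$, so $\ip{\eta_2}{K\eta_2}\le\kappa P$ and $\|K\eta_2\|_\infty\le\sqrt{\kappa P}$. It remains to show that $\ip{\eta_1}{K\eta_1}\le1/4$. The positive and negative parts of $\eta_1$ each have mass at most $1/2$. After scaling and possibly changing sign, it is enough to prove $\ip{\zeta}{K\zeta}\le1$ for $\zeta=\zeta_+-\zeta_-$ supported in $A$, with $\int\zeta_+=1$ and $\int\zeta_-=p\le1$.

Put $z(x)=2x^2/R^2$, which lies in $[0,1]$ on $A$. On $A\times A$,
\[
K(x,y)=1-\frac{z(x)+z(y)}2+Q(x,y),\qquad Q(x,y)=\frac12\Big(\frac{(x+y)^2}{R^2}-1\Big)_+ .
\]
Here $0\le Q\le\frac12(z(x)+z(y)-1)_+\le\frac12z(x)z(y)$. With $a_\pm=\ip{z}{\zeta_\pm}$, it follows that
\[
\ip{\zeta}{K\zeta}\le(1-p)^2-(1-p)(a_+-a_-)+\tfrac12(a_+^2+a_-^2).
\]
The right side is increasing in $a_-\in[0,p]$ and convex in $a_+\in[0,1]$. It is therefore at most $\max\{1-p+p^2/2,\ (1+p^2)/2\}\le1$.
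\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\rho$ be stationary, $m=1-\min\rho$ and $u=b(1-m)$. Lemma~\ref{lem:scalar} gives $m\le(1-m)\theta e^{-u}$. Hence
\[
\min\rho\ge\frac1{1+\theta},\qquad bm\le\theta ue^{-u}\le\frac\theta e .
\]
In case (a), every element of $\cC=\cP_+$ has margin $1-b/2=\delta$, by Lemma~\ref{lem:margin}(i).

In case (b), $\theta\le2/3$ and $b\kappa\le\frac23R\log(1+1/R)\le\frac23\log2$. The convex set
\[
\cC=\{\rho\in\cP_+:\ b(1-\min\rho)\le2/(3e)\}
\]
contains $1$ and all stationary states. Since $\frac2{3e}+\frac23\log2<\frac57$, Lemma~\ref{lem:margin}(ii) shows that its elements have margin $2/7$. In both cases Proposition~\ref{prop:criterion} completes the proof.
\end{proof}

\section{Critical Noise Level: Moderate Radical Mass}\label{sec:fine}

This section proves Theorem~\ref{thm:fine}. We consider a sequence of systems with $R\to0$ and $b\ge2$. All data may vary along the sequence, and the index is suppressed.

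To cover both parts of the theorem, we allow the radical input to be $M\rho_r+f$, where $0\le f\in H^2_{ep}$ and
\[
\omega:=b\kappa\|f\|_\infty\quad\text{satisfies}\quad b\omega\to0 .
\]
This is again a system of the form~\eqref{pde}. The symbols $B$, $\Lambda$, $\phi_\rho$ and $\cT$ keep their definitions and do not involve $f$. The stationary states are now the fixed points of the operator $\cT_f$ with potential $\phi_\rho+bKf$. Since $0\le bKf\le\omega$,
\begin{equation}\label{Tf}
e^{-\omega}\,\cT\rho\le\cT_f\rho\le e^{\omega}\,\cT\rho .
\end{equation}
We will show that the transition occurs at $\log\ell=1+\alpha$, where
\begin{equation}\label{ell}
\ell=\frac\Lambda b=\frac{\sqrt\pi}2(1+M)R\,e^BB^{-3/2},\qquad \alpha=\frac1{2(1+M)} .
\end{equation}

\subsection{Clusters at an Extreme Opinion}

The Gaussian shape of a cluster is used as an approximation in~\cite{WLEC,KPM,GGHPS}. The next lemma justifies it for the Gibbs density $\cT_f\rho$, assuming only a moment bound on $\rho+M\rho_r$.

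\begin{Lem}[Cluster asymptotics]\label{lem:laplace}
Let $b\to\infty$, and let $\ell$ be bounded away from zero. Suppose that $\rho\in\cP$ and that
\[
v:=B-\phi_\rho(0)=b\ip{1-k}{\rho+M\rho_r}
\]
stays bounded. Then $b\ip{1-k}{\cT_f\rho}=(1+o(1))(e^v/\ell+\alpha)$.
\end{Lem}

\begin{proof}
Write $\phi=\phi_\rho=BK\mu$ with $\mu\in\cP$. Since $1-k\ge1/4$ on $[R/2,1]$, we have $B\mu([R/2,1])\le4v$.

Let $0\le s\le1/2$. The quantity $K(Rs,y)-K(0,y)+s^2$ is nonnegative by~\eqref{K3} and at most $3s$ by the Lipschitz bound. By~\eqref{K1}, it vanishes for $y\le R/2$. Hence
\[
0\le\phi(Rs)-(B-v-Bs^2)\le12vs .
\]
Substituting $s=z/\sqrt B$ and using dominated convergence, we obtain
\[
\int_0^{R/2}e^\phi=(1+o(1))\Lambda e^{-v},\qquad \int_0^{R/2}(1-k)e^\phi=(1+o(1))\frac{\Lambda e^{-v}}{2B}.
\]

Next let $x\ge R/2$. For $y\le R/2$, either~\eqref{K1} applies or $k(x+y)=0$, so $K(x,y)\le3/4$. Thus $\phi(x)\le3B/4+4v$. Since $e^\phi-1\le\phi e^\phi$ and $\int\phi=B\kappa$,
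\[
0\le\int_{R/2}^1(e^\phi-1)\le B\kappa\,e^{3B/4+4v}=o(\Lambda/B).
\]
Because $\Lambda=\ell b\to\infty$, these estimates give
\[
\int e^\phi=(1+o(1))\Lambda e^{-v},\qquad \int(1-k)e^\phi=(1+o(1))\Big(1+\frac{\Lambda e^{-v}}{2B}\Big).
\]
Take the quotient, and use~\eqref{Tf} and $b/(2B)=\alpha$.
\end{proof}

\begin{Prop}[Absence of clusters]\label{prop:no}
Suppose that $\log\ell\le1+\alpha-\epsilon$ for a fixed $\epsilon>0$, and that $\ell\to0$ or $b\to\infty$. Then the systems are eventually stable, for any choice of the densities $\rho_r$.
\end{Prop}

\begin{proof}
Since $\ell$ is bounded, so is $Re^BB^{-3/2}$. Hence $B=O(L)$ and $b\kappa\to0$. Pick any stationary state $\rho$ of each system, and put $m=1-\min\rho$ and $u=b(1-m)$. It suffices to show that $bm\to0$. Indeed, all stationary states then eventually lie in the convex set $\{\rho\in\cP_+:b(1-\min\rho)\le1/4\}$. Its elements eventually have margin $1/2$ by Lemma~\ref{lem:margin}(ii), so Proposition~\ref{prop:criterion} applies.

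\textit{Dichotomy.} Lemma~\ref{lem:scalar} and~\eqref{Tf} give $e^{-\omega}\le(1-m)(1+\ell be^{-2u/3})$. Therefore
\begin{equation}\label{dich}
m\le\omega+\ell ue^{-2u/3}.
\end{equation}
Where $m\le1/2$, we have $b/2\le u\le b$, and so $bm\le b\omega+\ell b^2e^{-b/3}\to0$.

Suppose now that $m>1/2$ along a subsequence. By~\eqref{dich}, $\ell$ is bounded away from zero on it and $u$ is bounded. In particular $b\to\infty$. Let $\phi=\phi_\rho$. From $u/b=\min\rho\ge e^{-\omega}/\int e^\phi$ we get
\begin{equation}\label{Zlow}
\int e^\phi\ge c\Lambda
\end{equation}
for a constant $c>0$.

\textit{Location of the cluster.} Put $\Delta=B-\max\phi$. The set $\{\phi\le B/2\}$ contributes at most $1+B\kappa e^{B/2}=o(\Lambda)$ to $\int e^\phi$. By~\eqref{K2}, any other point is at distance $Rs$ from $\{0,1\}$ with $s<1$, and there
\[
\phi\le B-\max\{\Delta,Bs^2\}\le B-\Delta/2-Bs^2/2 .
\]
These points contribute at most $2\sqrt2\,\Lambda e^{-\Delta/2}$. So~\eqref{Zlow} shows that $\Delta$ is bounded.

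After reflecting all data by $x\mapsto1-x$ if necessary, $\phi$ therefore attains its maximum at a point $Rs_0$ with $Bs_0^2\le\Delta$. The periodic function $\phi$ is $C^1$, so $\phi'(Rs_0)=0$. By~\eqref{K3},
\[
\phi(0)\ge\phi(Rs_0)-Bs_0^2\ge B-2\Delta .
\]
Thus $v=B-\phi(0)$ is bounded.

\textit{Balance.} Since $\rho=\cT_f\rho$, Lemma~\ref{lem:laplace} and the inequality $e^z\ge1+z$ give
\[
v\ge b\ip{1-k}{\rho}=e^{v-\log\ell}+\alpha+o(1)\ge1+v-\log\ell+\alpha+o(1).
\]
This contradicts $\log\ell\le1+\alpha-\epsilon$.
\end{proof}

\begin{Prop}[Coexistence]\label{prop:yes}
Suppose that $b\to\infty$ and that $\log\ell\ge1+\alpha+\epsilon$ for a fixed $\epsilon>0$. Suppose also that $\ell$ is bounded, or that $M=0$ and $f=0$. Then, for suitable smooth $\rho_r$, the systems eventually have at least two stationary states.
\end{Prop}

\begin{proof}
Choose a smooth $\rho_r$ supported so close to $0$ that $bM\ip{1-k}{\rho_r}\le\epsilon/2$. Consider the nonempty closed convex sets
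\[
\cC_1=\{\rho\in\cP:\ b\ip{1-k}{\rho}\le1+\alpha\},\qquad \cC_2=\{\rho\in\cP:\ \rho\ge1/2\}.
\]
They are eventually disjoint, because $\ip{1-k}{\rho}\ge(1-\kappa)/2$ on $\cC_2$.

On $\cC_1$ we have $v\le1+\alpha+\epsilon/2$. Lemma~\ref{lem:laplace} holds for every sequence of such densities, and hence uniformly on $\cC_1$. It gives, eventually,
\[
b\ip{1-k}{\cT_f\rho}\le(1+o(1))(e^{-\epsilon/2}+\alpha)\le1+\alpha .
\]
So $\cC_1$ is invariant under $\cT_f$ and contains a stationary state.

If $\ell$ is bounded, Lemma~\ref{lem:scalar} gives $\cT_f\rho\ge e^{-\omega}/(1+\ell be^{-b/3})$ on $\cC_2$, and this bound tends to $1$. So $\cC_2$ is also eventually invariant and contains a stationary state. If $M=0$ and $f=0$, then $1\in\cC_2$ is stationary.
\end{proof}

\subsection{Expansion of the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
For (i), take $f=0$. Let $B_0$ be the right side of~\eqref{fine} without the error term, so that $B_0\sim L$. For given $R$ and $M$, formula~\eqref{ell} makes $\ell$ an increasing function of $B\ge2$. For each fixed $c$,
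\[
\log\ell=1+\alpha+c+o(1)\qquad\text{at }B=B_0+c .
\]
Fix $\epsilon>0$. At $B=B_0+2\epsilon$, the number $\ell$ is bounded and $b=B/(1+M)\to\infty$. By Proposition~\ref{prop:yes}, stability eventually fails for some $\rho_r$.

Conversely, suppose that along a subsequence there are systems with $B\le B_0-2\epsilon$ that are not stable. They have $b\ge2$ by Theorem~\ref{thm:explicit}(a), and hence eventually $\log\ell\le1+\alpha-\epsilon$. Along a further subsequence, either $\ell\to0$ or $\ell$ is bounded away from zero. In the second case, $\ell\le Re^B$ gives $B\ge L-O(1)$, and so $b\to\infty$. Both cases contradict Proposition~\ref{prop:no}. Thus the value of $B$ at $\sigma_*(R,M)$ eventually lies within $2\epsilon$ of $B_0$, which proves (i).

For (ii), let $f$ be the fixed radical input and repeat the argument with $M$ replaced by $0$. The function $f$ is bounded, and only values $b=O(L)$ occur. Hence $b\omega=O(RL^2)\to0$, as required.
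\end{proof}

\section{Critical Noise Level: Arbitrary Radical Mass}\label{sec:all}

This section proves Theorem~\ref{thm:diagram}. We first construct multiple stationary states when $b$ stays bounded. The constants $2$ and $4$ below are the critical couplings of two-state models of Curie-Weiss type.

\begin{Prop}[Competition between two groups]\label{prop:wells}
Fix $\epsilon>0$. Consider a sequence of parameters with $R\le1/2$, $b$ bounded and $bM\to\infty$. Assume one of the following:
\begin{itemize}
\item[(i)] $b\ge2+\epsilon$ and $bM\ge2(1+\epsilon)L$;
\item[(ii)] $b\ge4+\epsilon$, $bM\ge(1+\epsilon)L$ and $R\to0$.
\end{itemize}
Then, for suitable smooth $\rho_r$, the systems eventually have at least two stationary states.
\end{Prop}

\begin{proof}
Fix $r\in(0,1/2)$ so small that $(4+\epsilon)(1-2r^2)>4$. Then also $(2+\epsilon)(1-2r^2)>2$ and $(1+\epsilon)(1-r^2/4)>1$. Put $J=[0,rR]$. By~\eqref{K1}, $K\ge1-2r^2$ on $J\times J$. For $a\ge0$,
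\begin{equation}\label{conc}
\int_Je^{ak}\ge\frac{rR}2e^{a(1-r^2/4)},\qquad \int_{rR}^{2R}e^{ak}\le2Re^{a(1-r^2)},\qquad \int_{2R}^1e^{ak}\le1 .
\end{equation}
If $a\to\infty$, the second integral is negligible compared with the first. If also $a\ge(1+\epsilon)L$, so is the third. Choose a smooth $\nu\in\cP$ supported so close to $0$ that $bM\|K\nu-k\|_\infty\le1$.

\textit{Case (i).} Take $\rho_r(x)=\frac12(\nu(x)+\nu(1-x))$. Suppose that the stationary state $\rho^s$ is unique along a subsequence. Then it is symmetric about $1/2$. On $S=[0,1/2]$ it is proportional to $e^{ak+O(1)}$ with $a=bM/2$, because $0\le bK\rho^s\le b$. By~\eqref{conc}, each of $J$ and $1-J$ has mass $1/2-o(1)$. The kernel vanishes on $J\times(1-J)$. The function $\eta$ of Lemma~\ref{lem:unique}(iii) therefore satisfies
\[
b\ip{\eta}{K\eta}\ge\frac b2(1-2r^2)-o(1),
\]
which eventually exceeds $1$. This contradicts that lemma.

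\textit{Case (ii).} Take $\rho_r=q\nu+1-q$ with $q\in[0,1]$. Suppose that, along a subsequence, the stationary state $\rho^{(q)}$ is unique for every $q$. The operators $\cT$ are jointly continuous in $(q,\rho)$, and their ranges lie in a common compact set. So uniqueness makes $q\mapsto\rho^{(q)}$ continuous.

The density $\rho^{(q)}$ is proportional to $e^{qbMk+O(1)}$. Hence $\rho^{(0)}(J)\to0$, while $\rho^{(1)}(J)\to1$ by~\eqref{conc}. Choose $q$ with $\rho^{(q)}(J)=1/2$. The length of $J$ tends to zero, so $qbM\to\infty$. By~\eqref{conc} again, $\rho^{(q)}([rR,2R])\to0$. The kernel is nonnegative and vanishes on $J\times[2R,1]$. With $S=J$, we obtain
\[
b\ip{\eta}{K\eta}\ge\frac b4(1-2r^2)-o(1),
\]
which again contradicts Lemma~\ref{lem:unique}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diagram}]
Part (ii) follows from Theorem~\ref{thm:explicit}(a) and Proposition~\ref{prop:wells}(i), applied with $R$ and $b>2$ fixed and $M\to\infty$. For part (i), note that $\sigma^2/R^2=2/b$ and $B=b\tau L$.

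\textit{Stability.} Let $\sigma^2\ge(1+\epsilon)R^2\Theta(\tau)$. If $b<2$ or $B\le L$, Theorem~\ref{thm:explicit} applies. Otherwise, the definition of $\Theta$ gives
\[
b\le\frac4{1+\epsilon},\qquad B\le\frac{2L}{1+\epsilon}.
\]
Let $R\le1/4$ and $A=[0,R/\sqrt2]$. By~\eqref{K2}, $K\rho_r\le1/2$ outside $A\cup(1-A)$. For $x\in A$ and $x'\in1-A$, the functions $K(x,\cdot)$ and $K(x',\cdot)$ have disjoint supports, so $K\rho_r(x)+K\rho_r(x')\le1$. After a reflection, we may thus assume that $K\rho_r\le1/2$ outside $A$. Every stationary state then satisfies
\[
\rho\le e^{b+bM/2}\le P:=e^4R^{-1/(1+\epsilon)}\qquad\text{outside }A .
\]
The densities in $\cP_+$ that are at most $P$ outside $A$ form a convex set, and $\kappa P\to0$ as $R\to0$. By Lemma~\ref{lem:margin}(iii), they all have margin $\epsilon/(2+2\epsilon)$ once $R$ is small in terms of $\epsilon$. Proposition~\ref{prop:criterion} gives stability.

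\textit{Multiplicity.} Consider any sequence of parameters with $R\to0$ and $\sigma^2\le(1-\epsilon)R^2\Theta(\tau)$. It suffices to produce two stationary states along a subsequence. By the definition of $\Theta$, we may assume that one of the following holds throughout:
\[
b\ge\frac2{1-\epsilon}\ \text{ and }\ B\ge\frac{2L}{1-\epsilon},\qquad\text{or}\qquad
b\ge\frac4{1-\epsilon}\ \text{ and }\ B\ge\frac{L}{1-\epsilon}.
\]
We may also assume that $b$ is bounded or tends to infinity. If $b$ is bounded, then $bM=B-O(1)$ and Proposition~\ref{prop:wells} applies.

Let $b\to\infty$. In both alternatives $L\le(1-\epsilon)B$, so $\ell\ge\frac{\sqrt\pi}2e^{\epsilon B}B^{-3/2}\to\infty$. Keeping $R$ and $b$ unchanged, let $M'\in[0,M]$ be the least radical mass for which $\ell\ge e^2$. Along a subsequence, either $M'=0$ throughout, or $\ell=e^2$ at $M'$ throughout. Since $1+\alpha\le3/2$, Proposition~\ref{prop:yes} applies to the mass $M'$ with $f=0$. It gives a smooth radical density with two stationary states. Finally, add uniformly distributed radicals of mass $M-M'$. This restores the total mass $M$ and leaves~\eqref{pde} unchanged, because $w\star1=0$.
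\end{proof}

\section{Final Remarks}\label{sec:final}

For fixed $M$ and small $R$, stability for every radical density requires $\sigma^2$ to be about $2(1+M)R^2/\log(1/R)$. This is far below the level~\eqref{old}. It is also far above the level, of order $R^3$, at which the uniform state of the model without radicals becomes linearly unstable. Global stability is lost because a clustered stationary state appears alongside the spread-out one.

The constants in Theorems~\ref{thm:diagram} and~\ref{thm:fine} belong to the even $2$-periodic boundary condition, under which a cluster at an extreme opinion interacts with its mirror image. The radicals are constant in time. The rate and the gain in Theorem~\ref{thm:explicit} are explicit, but $\beta$ and $R_0$ are not; in its smaller range of noise levels, the proof in~\cite{KPM} allows $\beta=\|\rho_0-\rho^s\|_2$. We have not determined the exact value of $\sigma_*(R,M)$ for given finite parameters.

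\end{document}
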